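\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}
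\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Optimal Stopping of Branching Diffusions\\ beyond Multiplicative Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal stopping of a branching diffusion along stopping lines, where each particle decides from the history of its own lineage. The reward is a general function of the stopped population, so the value does not factorize over subtrees. We prove that a non-randomized optimal line exists for every uniformly integrable reward that is upper semicontinuous in the stopping times. We then take a finite horizon, a Lipschitz motion, and continuous branching coefficients with bounded rate and bounded mean offspring. The attainable laws of the stopped population form the unique continuous, compact and convex valued viscosity solution of an obstacle problem whose nonlinearity is a convolution. This gives the value and the form of an optimal line for every bounded continuous reward, and solves the Skorokhod embedding problem for randomized lines. If the translates of the reward span a space of dimension $n$ and the offspring laws have light tails, the equation needs only $n$ additional variables. For critical binary branching in the superprocess scaling, it converges to a local Hamilton--Jacobi obstacle problem, and lines that ignore labels become asymptotically optimal.
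\end{abstract}

\noindent\textbf{MSC Classification:} 60G40, 60J80, 49L20, 49L25, 93A14.

\noindent\textbf{Keywords:} Optimal stopping, branching diffusion, stopping line, decentralized control, set-valued dynamic programming, viscosity solution.

\section{Introduction}

Branching diffusions go back to \citet{Sk64} and \citet{INW68}. They describe individuals that move, die and reproduce independently, such as cells, parasites or the carriers of a new mutation. In many applications one may also remove an individual, to harvest it or to treat it, and one would like to know when to do so.

The decision can be given to a planner who observes the whole population. It can also be left to each individual, who knows only its own past and that of its ancestors. Rules of the second kind are the stopping lines of \citet{Ch91}. The problem of finding an optimal line for a branching diffusion was formulated by \citet{KO24}. They consider a product of individual rewards on an infinite horizon, relate the value to a system of semilinear obstacle problems, and obtain an optimal line by verification when the value is smooth.

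The product form is what makes this approach work, since it lets each subtree be optimized separately. It plays the same role in the control problems of \citet{Ni85} and \citet{Cl18}, and sums play it in \citet{KP12}. Many natural criteria are neither products nor sums. Examples are the variance of a harvest, a utility of its total, and the probability of collecting at least $k$ good individuals. General criteria have been studied for a fully informed planner \citep{Oc23a}, whose state is the entire population. For stopping lines a different difficulty appears: the best decision of a particle depends on what its cousins collect, and it never observes them. This is a team problem in continuous time with an unbounded number of agents. To our knowledge, neither existence nor a dynamic programming equation was available for it.

This article provides both. Our results are the following.
\begin{enumerate}[(1)]
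\item \emph{Existence} (Theorem~\ref{thm:exist}). A non-randomized optimal line exists for every uniformly integrable reward that is measurable in the noise and upper semicontinuous in the stopping times. No horizon is imposed. The statement becomes false if particles may watch a sibling. On a finite horizon, it extends to bounded reproduction rates that depend on the whole population.

\item \emph{One equation for all rewards} (Theorem~\ref{thm:pde}). Take a finite horizon and Assumption~\ref{ass:1}. Let $K$ be the set of attainable laws of the stopped population, as a function of the initial state $\xi$. For every bounded continuous reward $\Phi$, the value $V=\max_{\pi\in K}\br{\pi,\Phi}$ solves
\[
\min\Big\{-\partial_tV-\Lc V-\alpha\Big(\sum_{k\ge0}p_k\max_{\pi_\ell\in K}\br{\pi_0*\dots*\pi_{k-1},\Phi}-V\Big)\ ;\ V-\Phi(\delta_\xi)\Big\}=0 .
\]
Here $\Lc$ generates the motion, $\alpha$ is the branching rate and $(p_k)$ is the offspring law. With the terminal condition, these equations determine $K$ uniquely. Neither ellipticity nor discounting is needed. We deduce an embedding criterion in the spirit of \citet{Ro71}, and an optimal line in which every particle stops on entering a closed set fixed at its birth.

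\item \emph{Finite-dimensional reduction} (Theorem~\ref{thm:rank}). Call rank of $\Phi$ the dimension of the span of its translates. Products have rank one, and polynomials in additive statistics have finite rank. For light-tailed offspring laws and a reward of rank $n$ and polynomial growth, the equation closes on $[0,T]\times\R^d\times\R^n$, however large the population becomes.

\item \emph{Superprocess scaling} (Theorem~\ref{thm:limit}). For rescaled critical binary branching, the values converge for every bounded continuous reward. The nonlocal term becomes a first-order Hamiltonian in the additional variables. The limit is the same for lines that ignore labels.
\end{enumerate}
Results (2)--(4) concern a finite horizon and non-interacting particles. They do not cover rewards that grow exponentially with the number of stopped particles.

Several ideas come from elsewhere. Compactness for one randomized stopping time is due to \citet{BC77}. To extend it to a tree, we pass to the limit in conditional laws, as in \citet{Al81}, and rebuild a strategy by the self-generation argument of \citet{APS90}. For finitely many agents in discrete time, dynamic programming on common information and existence results can be found in \citet{NMT13} and \citet{Yu20}. Attainable sets and rewards that evolve along the path are used for time-inconsistent control by \citet{KMZ17} and \citet{IZ23}. For finite-type branching decision processes with ancestral information, \citet{EM20} study qualitative reachability of several targets. Scaling limits of fully observed controlled populations are treated in \citet{Oc23b}.

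Section~\ref{sec:model} describes the model. Section~\ref{sec:problem} defines stopping lines and states the existence theorem. Section~\ref{sec:dpp} deals with regularity and the dynamic programming principle (DPP). Section~\ref{sec:dpe} presents the equation and its consequences. The longer proofs are in Sections~\ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}.

\section{The branching diffusion model}\label{sec:model}

\paragraph{Notations.}
Let $\N=\{0,1,\dots\}$ and let $\Ic=\{\varnothing\}\cup\bigcup_{n\ge1}\N^n$ be the set of Ulam--Harris labels. We write $ij$ for concatenation, and $j\prec i$ if $j$ is a strict ancestor of $i$. Sets $\Pc(\cdot)$ of probability measures carry the weak topology, and $\br{\pi,\Phi}=\int\Phi\,d\pi$.

Fix $T>0$. A \emph{state} is a point $\xi=(i,t,x)$ of $\Sb=\Ic\times[0,T]\times\R^d$. The distance between states is $\one_{i\ne i'}+|t-t'|+|x-x'|$. We put $\xi^\ell=(i\ell,t,x)$ for $\ell\in\N$.

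Let $\Zc$ be the set of finite sums of Dirac masses on $\Sb$, and $|z|$ the total mass of $z\in\Zc$. If $|z|\neq|z'|$, the distance between $z$ and $z'$ is $1$. Otherwise it is the least total length of a matching of their atoms, truncated at $1$. The space $\Zc$ is Polish, and the associated Wasserstein distance $d_W$ metrizes $\Pc(\Zc)$. The convolution $\pi*\pi'$ is the law of the sum of two independent configurations with laws $\pi$ and $\pi'$. Adding a fixed configuration does not increase distances, so
\begin{equation}\label{eq:conv}
d_W(\pi*\pi'',\pi'*\pi'')\le d_W(\pi,\pi').
\end{equation}
We write $d_H$ for the Hausdorff distance between compact sets.

The motion has generator $\Lc f=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2f)+b^\top Df$, where $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$. A particle at $x$ dies at rate $\alpha(x)$ and leaves $k$ children with probability $p_k(x)$. The first assumption below is always in force. The second is used only where stated.

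\begin{Assumption}\label{ass:1}
The functions $b$ and $\sigma$ are Lipschitz. The functions $\alpha$ and $p_k$ are continuous, $0\le\alpha\le\bar\alpha$, and $M:=\sup_x\sum_kkp_k(x)<\infty$.
\end{Assumption}

\begin{Assumption}\label{ass:2}
For every $R>0$, $\sup_x\sum_kp_k(x)R^k<\infty$.
\end{Assumption}

\paragraph{Canonical space.}
The noise of one particle is $w=(B,E,U)$ in $\Omega_0=C(\R_+,\R^{d'})\times\R_+\times[0,1]$. Under $\Pb_0$, its components are an independent Brownian motion, standard exponential variable and uniform variable. Let $(\Bc_s)$ be the filtration of $B$. We set $\Omega=\Omega_0^\Ic$ and $\Pb=\Pb_0^{\otimes\Ic}$, with coordinates $\omega^j=(B^j,E^j,U^j)$.

\paragraph{Life of a particle.}
A particle born in state $\xi=(i,t,x)$ with noise $w$ is, at age $s$, in the state
\[
\xi_s=(i,t+s,X^x_s),\qquad X_s^x=x+\int_0^sb(X^x_r)\,dr+\int_0^s\sigma(X^x_r)\,dB_r .
\]
We use a version of $X$ that is continuous in $(x,s)$ \citep{Ku90}. Put $I_s=\int_0^s\alpha(X_r^x)\,dr$. The lifetime is $\zeta=\inf\{s:I_s>E\}$. The number $\kappa$ of children is the least $k$ with $U<p_0(X^x_\zeta)+\dots+p_k(X^x_\zeta)$. The children start in the states $(\xi_\zeta)^\ell$, $\ell<\kappa$. If the initial label is $i$, the particle labelled $ij$ uses the noise $\omega^j$, and we call it particle $j$.

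\paragraph{Number of particles.}
Let $\bar N$ be the number of particles that appear up to time $T$ when none is stopped. Dynkin's formula and Gr\"onwall's lemma give $\E[\bar N]\le e^{\bar\alpha MT}$. Under Assumption~\ref{ass:2}, the same argument bounds every moment of $\bar N$, uniformly in the initial state.

\section{The optimal stopping problem}\label{sec:problem}

\subsection{Stopping lines}

Let $\Theta=[0,\infty]^\Ic$, a compact metrizable space.

\begin{Definition}
A \emph{stopping line} is a Borel map $\theta:\Omega\to\Theta$ such that, for all $j$ and $s$, the event $\{\theta_j<s\}$ depends only on $(\omega^{j'})_{j'\prec j}$ and $(B^j_r)_{r\le s}$. A \emph{randomized line} is a Borel map $\theta(u,\omega)$ that is a stopping line for each $u\in[0,1]$. The variable $u$ is drawn uniformly and independently of $\omega$. We denote by $\Rc\subset\Pc(\Omega\times\Theta)$ the set of laws of $(\omega,\theta)$ over all randomized lines.
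\end{Definition}

Lines that agree almost surely are identified, so completing the filtrations changes nothing. The rule $\theta_j$ is the age at which particle $j$ stops if it is still alive. A stopped particle has no children, and every particle still present at time $T$ is stopped. With $\hat\theta=\theta_\varnothing\wedge(T-t)$, the \emph{stopped population} is thus defined recursively by
\begin{equation}\label{eq:Z}
Z^\xi(\omega,\theta)=
\begin{cases}
\delta_{\xi_{\hat\theta}}&\text{if }\hat\theta<\zeta,\\[2pt]
\sum_{\ell<\kappa}Z^{(\xi_\zeta)^\ell}\big((\omega^{\ell j})_{j},(\theta_{\ell j})_{j}\big)&\text{otherwise.}
\end{cases}
\end{equation}
A particle is \emph{born} if this recursion reaches it, and is then \emph{active} until it stops or dies. The recursion ends almost surely, and $|Z^\xi|\le\bar N$. We set $Z^\xi=0$ if it does not end.

In \citet{KO24}, the noises of a lineage are observed in calendar time. The two conventions differ only by noise that drives no particle, which acts as a randomization.

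\subsection{Existence of optimal lines}

\begin{Theorem}\label{thm:exist}
\begin{enumerate}[(i)]
\item The set $\Rc$ is convex and compact.
\item Let $F:\Omega\times\Theta\to\R$ be Borel and uniformly integrable over the laws in $\Rc$. Suppose that, for every $\nu\in\Rc$ and $\nu$-almost every $(\omega,\theta)$, the function $F(\omega,\cdot)$ is upper semicontinuous at $\theta$. Then $\nu\mapsto\br{\nu,F}$ is upper semicontinuous on $\Rc$, and its maximum is attained by a non-randomized stopping line.
\end{enumerate}
\end{Theorem}

The horizon plays no role in this statement. The proof is in Section~\ref{sec:proof1}. It must use the ancestral structure, as the following variant of the example of \citet{Ts75} shows.

\begin{Remark}
Suppose that each child $n\ge1$ of the root may also watch $B^0$, the Brownian motion of its eldest sibling. Let $s_n=2^{-n}$ and let $\eps_n$ be the sign of the first coordinate of $B^0_{s_n}-B^0_{s_{n+1}}$. Put $a_n=1$ if $\theta_n=s_n$, $a_n=-1$ if $\theta_n=\infty$, and $a_n=0$ otherwise. The reward
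\[
F=\sum_{n\ge1}2^{-n}\one_{\{a_na_{n+1}=\eps_n\}}
\]
is bounded and upper semicontinuous in $\theta$. The supremum of its expectation is $1$: set $a_m=1$ for a large $m$ and solve for $a_{m-1},\dots,a_1$.

If the supremum were attained, we would have $a_1=\eps_1\cdots\eps_ma_{m+1}\ne0$ for every $m$. Condition on $\omega^\varnothing$ and on the increments after age $s_m$ of the children's Brownian motions. The sign $\eps_m$ is independent of these data and of $a_{m+1}$ jointly, so the conditional expectation of $a_1$ is $0$. As $m\to\infty$, martingale convergence gives $a_1=0$, a contradiction.
\end{Remark}

Since $F$ may depend on the whole noise, interactions can be moved into the reward by a change of measure, as in \citet{Wi88}. Take constant coefficients $\alpha=\bar\alpha$ and $p_k=\bar p_k$, and start at time $0$. Let $\mu_t$ be the point measure of the positions of the active particles. Given Borel functions $0\le r_k(x,\mu)\le\bar r$, set
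\[
D_t=\prod r_\kappa(x,\mu_{s-})\ \exp\Big(\bar\alpha\int_0^t\!\!\int\Big(1-\sum_k\bar p_kr_k(x,\mu_s)\Big)\mu_s(dx)\,ds\Big).
\]
The product runs over the deaths of active particles at times $s\le t$, with $x$ the place of death and $\kappa$ the number of children. Under $D_T\cdot\Pb$, an active particle at $x$ is replaced by $k$ children at rate $\bar\alpha\bar p_kr_k(x,\mu_{t-})$. Stopping one particle then changes the fate of the others.

\begin{Corollary}\label{cor:inter}
For every $\Phi\in C_b(\Zc)$, some non-randomized line maximizes $\E[D_T\Phi(Z^\xi)]$.
\end{Corollary}

\section{Regularity and dynamic programming principle}\label{sec:dpp}

Let $\pi(\xi,\nu)$ be the law of $Z^\xi$ under $\nu\in\Rc$. The \emph{attainable set} and the \emph{value function} are
\[
K(\xi)=\{\pi(\xi,\nu):\nu\in\Rc\},\qquad V(\xi,\Phi)=\sup_{\pi\in K(\xi)}\br{\pi,\Phi}.
\]
The class $\Cc$ of rewards is $C_b(\Zc)$. When Assumption~\ref{ass:2} holds, we enlarge it to all continuous $\Phi$ with $|\Phi(z)|\le C(1+|z|)^q$ for some $C$ and $q$. The value of a branching event is
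\begin{equation}\label{eq:W}
W(\xi,\Phi)=\sum_{k\ge0}p_k(x)W_k(\xi,\Phi),\qquad
W_k(\xi,\Phi)=\sup_{\pi_\ell\in K(\xi^\ell)}\br{\pi_0*\dots*\pi_{k-1},\Phi},
\end{equation}
with $W_0=\Phi(0)$.

\begin{Lemma}\label{lem:cont}
Fix $\xi\in\Sb$ and $\nu\in\Rc$. For $\nu$-almost every $(\omega,\theta)$, the following holds as $(\xi',\theta')\to(\xi,\theta)$ with $\omega$ fixed. The sets of born and of stopped particles are eventually constant, and their states at birth and at stopping or death converge. In particular $Z^{\xi'}(\omega,\theta')\to Z^\xi(\omega,\theta)$.
\end{Lemma}

\begin{proof}
Condition on $u$, on the noises of the ancestors of $j$, and on $B^j$. This fixes the birth state of $j$, its path, and its rule $\hat\theta_j$ truncated at the horizon. The variables $E^j$ and $U^j$ remain independent and atomless. So, almost surely, $E^j$ differs from $I_{\hat\theta_j}$ and from the countably many values that $I$ takes on its intervals of constancy. Likewise $U^j$ differs from $1$ and from the partial sums of the offspring law at the place of death.

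On this event, a small change of the birth state and of $\theta_j$ does not change whether $j$ stops, nor its number of children. It changes its final state only slightly. We conclude by induction over the finitely many born particles.
\end{proof}

\begin{Proposition}\label{prop:reg}
The map $\pi$ is continuous on $\Sb\times\Rc$. The sets $K(\xi)$ are convex, compact and $d_H$-continuous in $\xi$. For $\Phi\in\Cc$, the suprema above are attained, and $V(\cdot,\Phi)$ and $W(\cdot,\Phi)$ are bounded and continuous.
\end{Proposition}

\begin{proof}
Let $(\xi_n,\nu_n)\to(\xi,\nu)$ and $\Phi\in C_b(\Zc)$. Apply Lemma~\ref{lem:stable} below to the measures $\nu_n\otimes\delta_{\xi_n}$ and the functions $\pm\Phi(Z)$, with the compact set $\Theta\times(\{\xi_n\}_n\cup\{\xi\})$. By Lemma~\ref{lem:cont}, we get $\br{\pi(\xi_n,\nu_n),\Phi}\to\br{\pi(\xi,\nu),\Phi}$. Since $\Rc$ is convex and compact and $\pi$ is affine in $\nu$, the claims on $K$ follow.

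Each of $V$ and $W_k$ is then the maximum of a jointly continuous function over a power of $\Rc$. For unbounded $\Phi$ this uses the moments of $\bar N$, which also give $|W_k|\le C(1+k)^q$. For bounded $\Phi$, the series defining $W$ converges locally uniformly by Dini's theorem. For unbounded $\Phi$, it converges uniformly by Assumption~\ref{ass:2}.
\end{proof}

\begin{Theorem}\label{thm:dpp}
For $\Phi\in\Cc$ and $\xi=(i,t,x)\in\Sb$,
\begin{equation}\label{eq:dpp}
V(\xi,\Phi)=\sup_{\vartheta\le T-t}\E\Big[e^{-I_\vartheta}\Phi(\delta_{\xi_\vartheta})+\int_0^\vartheta\alpha(X^x_s)e^{-I_s}W(\xi_s,\Phi)\,ds\Big],
\end{equation}
where $\vartheta$ runs over the stopping times of one Brownian motion.
\end{Theorem}

The proof is in Section~\ref{sec:proof1}. For one fixed reward, \eqref{eq:dpp} is not a closed relation. It closes when all rewards are considered together, because $V(\xi,\cdot)$ determines the convex set $K(\xi)$.

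\section{Dynamic programming equation}\label{sec:dpe}

\subsection{Viscosity solutions}

Consider the equation
\begin{equation}\label{eq:dpe}
\begin{cases}
\min\big\{-\partial_tV-\Lc V-\alpha(W-V)\ ;\ V-\Phi(\delta_\xi)\big\}=0,&t<T,\\
V=\Phi(\delta_\xi),&t=T.
\end{cases}
\end{equation}

\begin{Definition}
Let $K'$ be a $d_H$-continuous map from $\Sb$ to the nonempty convex compact subsets of $\Pc(\Zc)$. Define $V'$ and $W'$ from $K'$ as in Section~\ref{sec:dpp}. We call $K'$ a \emph{viscosity solution} of \eqref{eq:dpe} if, for all $\Phi\in C_b(\Zc)$ and $i\in\Ic$, the function $V'((i,\cdot,\cdot),\Phi)$ solves the scalar problem \eqref{eq:dpe}, with source $W'$, in the usual viscosity sense \citep{CIL92}.
\end{Definition}

\begin{Theorem}\label{thm:pde}
The attainable set $K$ is the unique viscosity solution of \eqref{eq:dpe}. Moreover, $V(\cdot,\Phi)$ solves \eqref{eq:dpe} for every $\Phi\in\Cc$.
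\end{Theorem}

\begin{Corollary}[Skorokhod embedding]\label{cor:embed}
A law $\pi\in\Pc(\Zc)$ is the law of $Z^\xi$ under some randomized line if and only if $\br{\pi,\Phi}\le V(\xi,\Phi)$ for every finite linear combination $\Phi$ of rewards $z\mapsto\exp(-\int f\,dz)$, with $0\le f\in C_b(\Sb)$.
\end{Corollary}

\subsection{The form of an optimal line}

Fix a non-randomized line and a particle $j$. Let $\mathcal A_j$ be generated by the noises of the ancestors of $j$. Write $Z=Z_j+Z_{-j}$, where $Z_j$ is the contribution of $j$ and its descendants. On the event that $j$ is born, let $\pi_j$ be the conditional law of $Z_j$ given $\mathcal A_j$, and define the \emph{inherited reward}
\[
\Phi_j(z)=\E\big[\Phi(z+Z_{-j})\mid\mathcal A_j\big].
\]
Both are known to $j$ at birth, and $\Phi_\varnothing=\Phi$.

\begin{Theorem}\label{thm:form}
For $\Phi\in\Cc$ and $\xi\in\Sb$, there is a non-randomized optimal line such that, almost surely, every born particle $j$ behaves as follows.
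\begin{enumerate}[(i)]
\item Unless it dies earlier, it stops at its first visit to the closed set $\{\eta\in\Sb:V(\eta,\Phi_j)=\Phi_j(\delta_\eta)\}$.
\item If it dies in state $\eta$ with $k$ children, then $(\pi_{j\ell})_{\ell<k}$ attains the maximum $W_k(\eta,\Phi_j)$.\item Its child $j\ell$ inherits $\Phi_{j\ell}(z)=\int\Phi_j(z+z')\,\bar\pi(dz')$, where $\bar\pi$ is the convolution of the laws $\pi_{jm}$, $m<k$, $m\ne\ell$.
\end{enumerate}
\end{Theorem}

Theorems~\ref{thm:pde} and \ref{thm:form} and Corollary~\ref{cor:embed} are proved in Section~\ref{sec:proof2}.

\subsection{Rewards of finite rank}

In this subsection Assumption~\ref{ass:2} holds. Let $\A$ be a finite-dimensional commutative real algebra with unit, endowed with a submultiplicative norm, and let $\A^*$ be its dual. For a continuous map $G:\Sb\to\A$, let $G^z$ be the product of the values of $G$ at the atoms of $z$. We consider the rewards
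\begin{equation}\label{eq:rep}
\Phi^y(z)=\br{y,G^z},\quad y\in\A^*,\qquad\text{where }|G^z|\le C(1+|z|)^q .
\end{equation}
The next statement is a commutative form of the classical Hankel representation \citep{Fl74}.

\begin{Proposition}
If the translates $\Phi(z+\cdot)$, $z\in\Zc$, of a reward $\Phi\in\Cc$ span a space $H$ of finite dimension $n\geq1$, then $\Phi$ has the form \eqref{eq:rep} with $\dim\A=n$.
\end{Proposition}

\begin{proof}
Let $\mathsf T_z$ be translation by $z$ on $H$, and let $\A$ be the span of these commuting operators. The map $a\mapsto a\Phi$ sends $\A$ onto $H$. It is injective, since $a\Phi=0$ gives $a\mathsf T_z\Phi=0$ for all $z$. Put $G(\xi)=\mathsf T_{\delta_\xi}$ and $\br{y,a}=(a\Phi)(0)$.

Choose $z_1,\dots,z_n$ such that the values at these points determine the elements of $H$. The numbers $(a\Phi)(z_r)$ are coordinates on $\A$, and those of $G^z$ are $\Phi(z+z_r)$. This gives continuity and the growth bound.
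\end{proof}

A sublinear function $f$ on $\A^*$ is the support function of its subdifferential $\partial f(0)\subset\A$. In particular, $v(\xi,y)=V(\xi,\Phi^y)$ is the support function of the set of attainable expectations $\E[G^Z]$.

\begin{Theorem}\label{thm:rank}
Suppose that Assumption~\ref{ass:2} and \eqref{eq:rep} hold. For all $i$ and $y$, the function $v$ is a viscosity solution in $(t,x)$ of
\begin{equation}\label{eq:rank}
\min\Big\{-\partial_tv-\Lc v-\alpha\Big(\sum_kp_k\max_{a_\ell\in\partial_yv(\xi^\ell,0)}\br{y,a_0\cdots a_{k-1}}-v\Big)\ ;\ v-\br{y,G}\Big\}=0,
\end{equation}
with $v=\br{y,G}$ at time $T$. It is the only solution that is continuous, sublinear in $y$, and bounded in absolute value by a constant times $|y|$. In Theorem~\ref{thm:form}, every inherited reward is of the form $\Phi^{y_j}$ with $y_j\in\A^*$.
\end{Theorem}

The proof is in Section~\ref{sec:proof2}. Thus one vector, received at birth, determines the stopping region of a particle. All the tests in Corollary~\ref{cor:embed} are of this kind.

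\begin{Remark}
Take $\A=\R$ and $y=1$. If $0\le G\le1$, the maximum in \eqref{eq:rank} is $\prod_\ell v(\xi^\ell,1)$, and we obtain the parabolic counterpart of the system of \citet{KO24}.

This simplification fails for signed factors. Consider binary splitting at rate $1$, $G=-1$ and $s=T-t$. The scalar equation gives $-e^{-s}/(2-e^{-s})$. The true value is $1-2e^{-s}$, obtained by stopping both children of the root at birth.

For bounded continuous $g$, the choice $\A=\R[\eps]/(\eps^{n})$ and $G=e^{\eps g}$ gives all polynomials of degree less than $n$ in $\int g\,dZ$. If $0\le g\le1$, the choice $G=1-g+\eps g$ gives the probability of fewer than $n$ successes, when a particle stopped at $\xi$ succeeds with probability $g(\xi)$.
\end{Remark}

\subsection{The superprocess scaling}

A randomized line is \emph{label-free} if it has the following form. There are independent uniform variables $(u^j)_{j\in\Ic}$, and $\theta_j$ is a function of $(u^{j'},\omega^{j'})_{j'\prec j}$, $u^j$ and $B^j$, the same function for all labels of a generation. Siblings then follow the same strategy.

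This is a real restriction. Take binary splitting at rate $1$ and $\Phi(z)=\one_{|z|=3}$. The value tends to $1$ as $T-t\to\infty$: stop one child of the root at birth, and both children of the other. A label-free line earns at most $1/2$, because a sum of two independent, identically distributed integers is odd with probability at most $1/2$.

For $N\ge1$, take now $\alpha=2N$ and $p_0=p_2=1/2$. Start at time $0$ from finitely many particles at points $x^N_r$, each with its own noise and its own line. Suppose that $\frac1N\sum_r\delta_{x_r^N}$ converges weakly to a finite measure $\mu_0$. Let $Y^N$ be the total stopped population, with labels erased and mass $1/N$ for each atom. It belongs to the space $\mathbf M$ of finite measures on $[0,T]\times\R^d$, with the weak topology. Let $V^N(\Psi)$ be the supremum of $\E[\Psi(Y^N)]$ over all lines.

\begin{Theorem}\label{thm:limit}
\begin{enumerate}[(i)]
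\item Let $G:[0,T]\times\R^d\to\A$ be bounded and continuous, with $|\exp\int G\,d\mu|\le C(1+|\mu|)^q$ on $\mathbf M$. On $[0,T]\times\R^d\times\A^*$, the equation
\begin{equation}\label{eq:HJ}
\min\big\{-\partial_th-\Lc h-\br{y,(D_yh)^2}\ ;\ h-\br{y,G}\big\}=0,\qquad h|_{t=T}=\br{y,G},
\end{equation}
has a unique continuous viscosity solution that is uniformly Lipschitz in $y$ and vanishes at $y=0$. Here the square is taken in $\A$. The function $y\mapsto\int h(0,x,y)\mu_0(dx)$ is the support function of a convex compact set $Q\subset\A$. For $\Psi(\mu)=\br{y,\exp\int G\,d\mu}$,
\[
\lim_{N\to\infty}V^N(\Psi)=\max_{a\in Q}\br{y,e^a}.
\]
\item $V^N(\Psi)$ converges for every $\Psi\in C_b(\mathbf M)$.
\item These limits are unchanged if only label-free lines are allowed.
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{sec:proof3}.

\section{Proof of existence and of the DPP}\label{sec:proof1}

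\subsection{A branching property for the set of laws}

We start with a standard fact on stable convergence \citep[see][]{JM81}.

\begin{Lemma}\label{lem:stable}
Let $\mathsf X$ be Polish and $\mathsf Y$ compact metric. Let $m_n\to m$ in $\Pc(\mathsf X\times\mathsf Y)$, all with the same first marginal. If $F$ is bounded and Borel, then $\limsup_n\br{m_n,F}\le\br{m,F^*}$, where $F^*$ is the upper semicontinuous envelope of $F$ in the second variable.
\end{Lemma}

\begin{proof}
The functions $F_k(w,c)=\sup_{c'}\{F(w,c')-k\,d(c,c')\}$ are universally measurable in $w$ and Lipschitz in $c$, and they decrease to $F^*$. By Lusin's theorem, $w\mapsto F_k(w,\cdot)\in C(\mathsf Y)$ is continuous on a compact set $\mathsf X'$ of probability close to $1$. Extend $F_k$ continuously from $\mathsf X'\times\mathsf Y$, keeping its bound. Since the first marginal is fixed, this shows that $\br{m_n,F_k}\to\br{m,F_k}$. Now let $k\to\infty$.
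\end{proof}

Let $\bar\Rc$ be the closure of $\Rc$. It is compact, because $\Theta$ is compact and the first marginal is $\Pb$. Separating the root from the subtrees identifies $\Omega\times\Theta$ with $(\Omega_0\times[0,\infty])\times(\Omega\times\Theta)^\N$.

Let $\Mc$ be the set of laws $m$ of $(w,\vartheta,(\nu_\ell)_{\ell})\in\Omega_0\times[0,\infty]\times\bar\Rc^\N$ with two properties. First, $w$ has law $\Pb_0$. Second, $m(\vartheta<s\mid w)$ has a $\Bc_s$-measurable version for every $s$. One may think of $\nu_\ell$ as the law that the root asks its $\ell$-th child to produce. Define
\[
\Gamma(m)=\int\delta_{(w,\vartheta)}\otimes\bigotimes_{\ell\in\N}\nu_\ell\ dm\ \in\Pc(\Omega\times\Theta).
\]

\begin{Proposition}\label{prop:self}
We have $\Rc=\bar\Rc=\Gamma(\Mc)$. Moreover, there is a Borel map $\Lambda:\Rc\times[0,1]\times\Omega\to\Theta$ such that $\Lambda(\nu,\cdot,\cdot)$ is a randomized line with law $\nu$.
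\end{Proposition}

\begin{proof}
\textbf{Step 1: compactness of $\Mc$.} The second property is equivalent to
\[
\int f(\vartheta)\big(\psi-\E_0[\psi\mid\Bc_s]\big)(w)\,dm=0
\]
for all $s$, all bounded Borel $\psi$, and all continuous $f$ vanishing on $[s,\infty]$. These conditions are closed by Lemma~\ref{lem:stable}. As $\Mc$ is tight, it is compact. The product of probability measures is a weakly continuous operation, so $\Gamma$ is continuous.

\textbf{Step 2: $\bar\Rc\subset\Gamma(\Mc)$.} Take a randomized line with law $\nu$ and fix $(u,\omega^\varnothing)$. The rules in the $\ell$-th subtree then form a stopping line that depends only on the noise of this subtree. Call its law $\nu_\ell(u,\omega^\varnothing)$. The subtrees are conditionally independent. Hence $\nu=\Gamma(m)$, where $m\in\Mc$ is the law of $(\omega^\varnothing,\theta_\varnothing,(\nu_\ell)_\ell)$.

Since $\Gamma(\Mc)$ is compact, it contains $\bar\Rc$. A continuous map between compact metric spaces has a Borel right inverse on its image. We can therefore choose a Borel map $\nu\mapsto m_\nu$ on $\bar\Rc$ with $\Gamma(m_\nu)=\nu$.

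\textbf{Step 3: simulation of one generation.} For rational $s>0$, let $A_s(m,w)$ be a version of $m(\vartheta<s\mid w)$ that is jointly Borel in $m$ and $(B_r)_{r\le s}$. It is obtained as a martingale limit along finite partitions generating $\Bc_s$. Given a uniform variable $u'$, set $\vartheta'=\inf\{s\in\mathbb Q_{>0}:A_s(m,w)>u'\}$.

For fixed $(m,u')$ we have $\{\vartheta'<s\}\in\Bc_s$, and $(w,\vartheta')$ has the law of $(w,\vartheta)$ under $m$. With a second uniform variable $u''$, sample $(\nu_\ell)_\ell$ from its conditional law given $(w,\vartheta)$. This can be done by a function that is jointly Borel in $(m,w,\vartheta,u'')$ \citep[Lemma 3.22 and Proposition 7.26]{Ka02}. The resulting triple has law $m$.

\textbf{Step 4: iteration.} Extract from $u$ an independent pair of uniform variables for each label. Given $m\in\Mc$, apply Step~3 at the root. This produces $\theta_\varnothing$ and a law $\nu_\ell$ for each child. Recursively, apply Step~3 at label $j$ with the measure $m_{\nu_j}$ and the noise $\omega^j$. The law $\nu_j$ depends only on $u$ and on the noises of the ancestors of $j$, so we have defined a randomized line.

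Let $\Lambda(\nu,\cdot,\cdot)$ be this line when $m=m_\nu$, and let $\hat\nu$ be its law. By construction,
\[
\hat\nu=\int\delta_{(w,\vartheta)}\otimes\bigotimes_\ell\hat\nu_\ell\ dm_\nu,\qquad
\nu=\int\delta_{(w,\vartheta)}\otimes\bigotimes_\ell\nu_\ell\ dm_\nu .
\]
Suppose that $\hat\nu$ and $\nu$ have the same marginal on the first $n$ generations, for every $\nu\in\bar\Rc$. These two identities show that the same holds for $n+1$. By induction $\hat\nu=\nu$. For a general $m$, the line therefore has law $\Gamma(m)$. Thus $\Gamma(\Mc)\subset\Rc$, and Step~2 completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist} and Corollary \ref{cor:inter}}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Compactness follows from Proposition~\ref{prop:self}. Convexity holds because $u$ can be used to choose between two lines. For bounded $F$, upper semicontinuity of $\nu\mapsto\br{\nu,F}$ follows from Lemma~\ref{lem:stable}. Uniform integrability extends it to general $F$ by truncation. Hence there is an optimal randomized line $\theta$. Its value is the average over $u$ of the values of the lines $\theta(u,\cdot)$, so almost all of these are optimal.
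\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inter}]
We apply Theorem~\ref{thm:exist} to $F=D_T\Phi(Z^\xi)$. Take two distinct particles $j$ and $j'$, neither of which descends from the other. The variable $E^{j'}$ is independent of the birth time of $j'$ and of the whole life of $j$. So, almost surely, $j'$ does not die at the instant when $j$ is born, stops or dies. With Lemma~\ref{lem:cont}, this shows that almost surely the product in $D_T$ is locally constant in $\theta$ and the integral is continuous.

For uniform integrability, use the filtration that reveals $u$ and all Brownian motions at time $0$, and $(E^j,U^j)$ when $j$ dies. In this filtration $D$ is a nonnegative local martingale. Let $T_n$ be the first time at which more than $n$ particles have been born. Up to $T\wedge T_n$, the process $D$ is bounded by $(1+\bar r)^ne^{\bar\alpha nT}$. Under $D_{T\wedge T_n}\cdot\Pb$, Gr\"onwall's lemma bounds the expected number of particles born by time $T\wedge T_n$ by $e^{\bar\alpha\bar rMT}$. Therefore
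\[
\E[D_T;\,T_n\le T]\le\E[D_{T_n};\,T_n\le T]\le e^{\bar\alpha\bar rMT}/n .
\]
This gives uniform integrability over all lines. It also shows that $\E[D_T]=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dpp}}

Let $\nu=\Gamma(m)$ and $\hat\vartheta=\vartheta\wedge(T-t)$. By \eqref{eq:Z},
\[
\br{\pi(\xi,\nu),\Phi}=\int\Big[\one_{\hat\vartheta<\zeta}\,\Phi(\delta_{\xi_{\hat\vartheta}})+\one_{\zeta\le\hat\vartheta}\,\br{\pi_0*\dots*\pi_{\kappa-1},\Phi}\Big]dm,
\qquad\pi_\ell=\pi\big((\xi_\zeta)^\ell,\nu_\ell\big).
\]
The last pairing is at most $W_\kappa(\xi_\zeta,\Phi)$. The definition of $\Mc$ puts no constraint on the law of $(\nu_\ell)_\ell$ given $(w,\vartheta)$. So equality can be achieved, by taking a Borel selection of maximizers of a continuous function on the compact set $\Rc^\kappa$. Since $\Rc=\Gamma(\Mc)$, we obtain
\[
V(\xi,\Phi)=\sup_\vartheta\E\big[\one_{\hat\vartheta<\zeta}\,\Phi(\delta_{\xi_{\hat\vartheta}})+\one_{\zeta\le\hat\vartheta}\,W_\kappa(\xi_\zeta,\Phi)\big],
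\]
where $\vartheta$ runs over the randomized times of Step~3. Fixing $u'$ shows that ordinary stopping times give the same supremum. Integrating over $(E,U)$ yields \eqref{eq:dpp}.\qed

\begin{Remark}\label{rem:free}
The same proofs apply to label-free lines. In the definition of $\Mc$, use the closure of their set of laws and require $\nu_0=\nu_1=\cdots$, which is a closed condition. In Step~2, condition on $(u^\varnothing,\omega^\varnothing)$. In Step~4, take the two uniform variables of label $j$ from $u^j$, so that the line is label-free. Convexity is obtained by mixing with $u^\varnothing$. Hence, for rewards that ignore labels, Proposition~\ref{prop:reg} and Theorem~\ref{thm:dpp} hold for label-free lines, with the maximum in \eqref{eq:W} restricted to $\pi_\ell=\pi(\xi^\ell,\nu)$ for a common $\nu$.
\end{Remark}

\section{Proof of the viscosity characterization}\label{sec:proof2}

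We use the following classical result \citep[Sections 2, 7 and 8]{EK97}. Let $f$ and $g$ be bounded and continuous on $[0,T]\times\R^d$. Then
\begin{equation}\label{eq:classical}
\varphi(t,x)=\sup_{\vartheta\le T-t}\E\Big[e^{-I_\vartheta}g(t+\vartheta,X^x_\vartheta)+\int_0^\vartheta e^{-I_s}f(t+s,X^x_s)\,ds\Big]
\end{equation}
is the unique bounded continuous viscosity solution of
\[
\min\{-\partial_t\varphi-\Lc\varphi+\alpha\varphi-f\ ;\ \varphi-g\}=0,\qquad\varphi(T,\cdot)=g(T,\cdot).
\]
The first visit to $\{\varphi=g\}$ is the smallest optimal stopping time.

\begin{proof}[Proof of Theorem \ref{thm:pde}]
Proposition~\ref{prop:reg}, Theorem~\ref{thm:dpp} and \eqref{eq:classical} show that $V(\cdot,\Phi)$ solves \eqref{eq:dpe} for $\Phi\in\Cc$. Let $K'$ be another solution, and put
\[
\Delta(t)=\sup_{i,x}d_H\big(K(i,t,x),K'(i,t,x)\big)\le1 .
\]
Let $\Phi$ be $1$-Lipschitz, hence bounded. Changing the factors of a convolution one at a time and using \eqref{eq:conv}, we get $|W-W'|\le M\Delta(t)$ at time $t$. Both $V$ and $V'$ have the representation \eqref{eq:classical}, with the same obstacle. Hence
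\[
|V(\xi,\Phi)-V'(\xi,\Phi)|\le\bar\alpha M\int_t^T\Delta(s)\,ds .
\]
For $\pi\in K(\xi)$, Kantorovich duality and the minimax theorem on the convex compact set $K'(\xi)$ give
\[
\min_{\pi'\in K'(\xi)}d_W(\pi,\pi')=\sup_{\Phi\ 1\text{-Lipschitz}}\big(\br{\pi,\Phi}-V'(\xi,\Phi)\big).
\]
The same identity holds with $K$ and $K'$ exchanged. Thus $\Delta(t)\le\bar\alpha M\int_t^T\Delta(s)\,ds$, and $\Delta=0$ by Gr\"onwall's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
The expectation of $G^z$ under a convolution is the product of its expectations under the factors. So \eqref{eq:dpe} for $\Phi^y$ is exactly \eqref{eq:rank}. The bound $|v|\le C|y|$ follows from the moments of $\bar N$.

Let $v'$ be another solution, and choose $R$ with $|v|,|v'|\le R|y|$. Put $\Delta(t)=\sup|v-v'|$, the supremum being over $i$, $x$ and $|y|\le1$. This is the largest Hausdorff distance between the two subdifferentials at time $t$. Both sums in \eqref{eq:rank} are bounded and continuous. For $|y|\le1$ they differ by at most $\Delta(t)\sup_x\sum_kkp_k(x)R^{k-1}$. We conclude as before from \eqref{eq:classical} and Gr\"onwall's lemma.

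Finally, $\Phi_j=\Phi^{y_j}$ with $\br{y_j,a}=\br{y,a\,\E[G^{Z_{-j}}\mid\mathcal A_j]}$.
\end{proof}

\begin{Lemma}\label{lem:SW}
Let $\mathcal E$ be an algebra of bounded continuous functions on a Polish space that contains the constants and separates points. Let $\Pi$ be a tight family of laws. For every bounded continuous $\Phi$, we have $\inf_{\Psi\in\mathcal E}\sup_{\pi\in\Pi}\br{\pi,|\Phi-\Psi|}=0$.
\end{Lemma}

\begin{proof}
By the Stone--Weierstrass theorem, some $\Psi\in\mathcal E$ is close to $\Phi$ on a compact set of nearly full mass. Compose $\Psi$ with a polynomial that approximates, on the range of $\Psi$, the truncation at $\pm\|\Phi\|_\infty$. The result lies in $\mathcal E$, is still close to $\Phi$ on the compact set, and is bounded by $\|\Phi\|_\infty+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:embed}]
Necessity is clear. Conversely, Lemma~\ref{lem:SW} with $\Pi=K(\xi)\cup\{\pi\}$ extends the inequalities to all of $C_b(\Zc)$. The Hahn--Banach theorem then gives $\pi\in K(\xi)$.
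\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:form}]
\textbf{Step 1: choice of the line.} Let $L\le T\bar N$ be the sum of the lengths of the active periods of all particles. By Lemma~\ref{lem:cont} and Theorem~\ref{thm:exist}, the map $\nu\mapsto\br{\nu,L}$ is continuous. Minimize it over the compact set of optimal $\nu$. Fixing $u$ as before, we get a non-randomized optimal line with the least $\E[L]$ among optimal lines.

\textbf{Step 2: each subtree is optimal for its inherited reward.} The variables $Z_j$ and $Z_{-j}$ are independent given $\mathcal A_j$. So, on the event that $j$ is born, the conditional reward is $\br{\pi_j,\Phi_j}$. We claim that it equals $V(\eta_j,\Phi_j)$ almost surely, where $\eta_j$ is the birth state of $j$.

Indeed, choose an $\mathcal A_j$-measurable maximizer $\nu^*$ of the continuous function $\nu\mapsto\br{\pi(\eta_j,\nu),\Phi_j}$. Replace the rules in the subtree of $j$ by $\Lambda(\nu^*,u,\cdot)$. This gives a randomized line with the same $Z_{-j}$. If the claim failed, that line would be strictly better.

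Consequently, given $\mathcal A_j$, the inequalities in the proof of Theorem~\ref{thm:dpp} are equalities. This proves (ii). It also shows that the truncated rule $\hat\theta_j$ is optimal in \eqref{eq:dpp} for $\Phi_j$. For (iii), note that $Z_{-j}$ and the $Z_{jm}$ are independent given $\mathcal A_j$ and $\omega^j$, and that $Z_{-j}$ does not depend on $\omega^j$.

\textbf{Step 3: proof of (i).} Let $\vartheta^*$ be the age of the first visit in (i). It is the smallest optimal time, so $\vartheta^*\le\hat\theta_j$. Replace $\theta_j$ by $\vartheta^*$ and keep all other rules. If $j$ now dies while active, it also did so before the change, so its children still satisfy (ii). The new line is therefore optimal. If $\vartheta^*<\hat\theta_j$ with positive probability on the event that $j$ is born, then $\E[L]$ has strictly decreased, because the death rate is bounded. This contradicts Step~1.
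\end{proof}

\section{Proof of the scaling limit}\label{sec:proof3}

We prove Theorem~\ref{thm:limit} by half-relaxed limits \citep{BS91}. Extend $G$ to the times $[-1,T]$ by $G(t,\cdot)=G(0,\cdot)$ for $t<0$. For one particle starting from $(t,x)$ in the $N$-th model, let $Q^N(t,x)$ be the set of attainable values of
\[
N\Big(\E\Big[\exp\Big(\frac1N\int G\,dZ\Big)\Big]-1\Big).
\]
This is a convex compact subset of $\A$. Let $h^N(t,x,\cdot)$ be its support function.

\textbf{Step 1: uniform bounds.} Let $S$ count the active and the stopped particles together. In the filtration used for Corollary~\ref{cor:inter}, it jumps by $+1$ and by $-1$ at equal rates, each at most $NS$. Hence $\E[S]=1$ at all times. For integers $n\ge2$ and $S\ge1$, we have $(S+1)^n+(S-1)^n-2S^n\le C_nS^{n-2}$. By Dynkin's formula and induction, $\E[|Z|^n]\le C_nN^{n-1}$ for every line.

Writing $e^a-1=\int_0^1ae^{sa}\,ds$, we also get $|\exp(\int G\,d\mu)-1|\le C|\mu|(1+|\mu|)^q$. Therefore all the sets $Q^N(t,x)$ lie in one ball, of radius $R$ say. So $h^N$ is $R$-Lipschitz in $y$ and vanishes at $y=0$.

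\textbf{Step 2: the equation for $h^N$.} Apply Theorem~\ref{thm:rank} to the factor $e^{G/N}$, so that $v=\br{y,1}+h^N/N$. Put $G_N=N(e^{G/N}-1)$, which converges uniformly to $G$. For each $y$,
\[
\min\big\{-\partial_th^N-\Lc h^N-H^N\ ;\ h^N-\br{y,G_N}\big\}=0,
\]
where
\begin{equation}\label{eq:HN}
H^N(t,x,y)=\max_{a,a'\in Q^N(t,x)}\Big[\br{y,aa'}-N\big(h^N-\br{y,a}\big)-N\big(h^N-\br{y,a'}\big)\Big].
\end{equation}
The two subtracted terms are nonnegative, and they vanish when $a$ and $a'$ maximize $\br{y,\cdot}$. Thus $|H^N|\le R^2|y|$. By \eqref{eq:classical} with $\alpha=0$,
\[
\Big|h^N(t,x,y)-\sup_{\vartheta\le T-t}\E\big[\br{y,G_N(t+\vartheta,X^x_\vartheta)}\big]\Big|\le R^2|y|(T-t).
\]
So the upper and lower half-relaxed limits $\bar h$ and $\underline h$ of $h^N$ both equal $\br{y,G}$ at time $T$. They are $R$-Lipschitz in $y$, and $\underline h\ge\br{y,G}$.

\textbf{Step 3: supersolution property.} Let $\phi$ be smooth and let $\underline h-\phi$ have a strict local minimum at $(t,x,y)$, with $-1<t<T$. Along a subsequence, $h^N-\phi$ has local minima at points $(t_N,x_N,y_N)\to(t,x,y)$. At such a point, $a=D_y\phi$ is a subgradient of the support function $h^N(t_N,x_N,\cdot)$. Hence $a\in Q^N$ and $\br{y_N,a}=h^N$. Taking $a'=a$ in \eqref{eq:HN} gives
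\[
-\partial_t\phi-\Lc\phi\ge H^N\ge\br{y_N,(D_y\phi)^2}.
\]
Letting $N\to\infty$, we find that $\underline h$ is a supersolution of \eqref{eq:HJ}.

\textbf{Step 4: subsolution property.} Let $\bar h-\phi$ have a strict local maximum at $(t,x,y)$, with $-1<t<T$ and $\bar h>\br{y,G}$ there. Along a subsequence, the maximum points $(t_N,x_N,y_N)$ of $h^N-\phi$ on a fixed ball converge to $(t,x,y)$, and the values of $h^N$ converge to $\bar h(t,x,y)$. For large $N$ the obstacle is inactive, so $-\partial_t\phi-\Lc\phi\le H^N$ at these points.

Let $(a_N,a'_N)$ attain the maximum in \eqref{eq:HN}. Since $H^N\ge-R^2|y_N|$, we have $h^N-\br{y_N,a_N}\le C/N$. Omitting $(t_N,x_N)$, we deduce for $y'$ near $y$ that
\[
\br{y'-y_N,a_N}\le h^N(y')-h^N(y_N)+C/N\le\phi(y')-\phi(y_N)+C/N .
\]
Every limit point $a$ of $(a_N)$ therefore satisfies $\br{y'-y,a}\le\phi(t,x,y')-\phi(t,x,y)$ near $y$. This forces $a=D_y\phi(t,x,y)$. The same holds for $(a'_N)$. As $H^N\le\br{y_N,a_Na_N'}$, the function $\bar h$ is a subsolution of \eqref{eq:HJ}.

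\textbf{Step 5: comparison.} Let $\bar h$ be any upper semicontinuous subsolution and $\underline h$ any lower semicontinuous supersolution on an interval $(t_0,T]$. Assume that both are uniformly Lipschitz in $y$ and vanish at $y=0$, and that $\bar h\le\underline h$ at time $T$. Using a Euclidean norm on $\A^*$, set
\[
\chi=e^{\lambda(T-t)}(1+|x|^2+|y|^2),\qquad\psi=\chi+(t-t_0)^{-1}.
\]
Suppose that $\bar h>\underline h$ somewhere. Then $\sup(\bar h-\underline h-\delta\psi)>0$ for small $\delta>0$. Maximize
\[
\bar h(t,x,y)-\underline h(t',x',y')-\delta\psi(t,x,y)-\frac1{2\eps}\big|(t,x,y)-(t',x',y')\big|^2 .
\]
As $\eps\to0$, the maximizers remain in a compact subset of $\{t_0<t,t'<T\}$ and the last term tends to $0$. Since $\underline h$ dominates the continuous obstacle, the obstacle is inactive for $\bar h$ at these points. Apply \citet[Theorem 3.2]{CIL92} and use that $b$ and $\sigma$ are Lipschitz. With $p=(y-y')/\eps$, we get
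\[
-\delta(\partial_t\psi+\Lc\psi)\le\br{y,(p+\delta D_y\psi)^2}-\br{y',p^2}+o(1).
\]
The vectors $p+\delta D_y\psi$ and $p$ are bounded by the Lipschitz constants of $\bar h$ and $\underline h$. So the right-hand side is at most $C\delta|y||D_y\psi|+o(1)\le C\delta\chi+o(1)$. The left-hand side is at least $(\lambda-C)\delta\chi$. The constants do not depend on $\lambda$, so a large $\lambda$ gives a contradiction.

Hence $\bar h\le\underline h$. With $t_0=-1$, this shows that $h^N$ converges locally uniformly on $[0,T]\times\R^d\times\A^*$ to a solution $h$ of \eqref{eq:HJ}, which is sublinear in $y$. With $t_0=0$, it gives uniqueness.

\textbf{Step 6: conclusion.} For $\Psi$ as in (i), independence of the initial particles gives
\[
V^N(\Psi)=\max_{a_r\in Q^N(0,x_r^N)}\Big\langle y,\prod_r\Big(1+\frac{a_r}N\Big)\Big\rangle .
\]
There are $O(N)$ factors and $|a_r|\le R$. So the product equals $\exp(\frac1N\sum_ra_r)+O(1/N)$, uniformly. The set of the averages $\frac1N\sum_ra_r$ has support function $\frac1N\sum_rh^N(0,x_r^N,\cdot)$, which converges to $\int h(0,x,\cdot)\mu_0(dx)$. These sets therefore converge to $Q$ in Hausdorff distance. This proves (i).

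For (ii), consider an additive reward $z\mapsto\int f\,dz$, with $f(t,x)$ bounded and continuous. In the critical binary model it satisfies $W=V$. By Theorem~\ref{thm:pde} and \eqref{eq:classical}, its value is $\sup_\vartheta\E[f(t+\vartheta,X^x_\vartheta)]$. It follows that $\E[|Y^N|]$ is bounded, and that
\[
\E\big[Y^N(|x|>n+1)\big]\le\frac1N\sum_r\Pb\Big(\sup_{s\le T}|X_s^{x_r^N}|>n\Big).
\]
So the laws of $Y^N$ are tight, jointly over $N$ and over all lines. Part (i), with $\A=\R^n$ and nonpositive components of $G$, gives convergence on the algebra spanned by the functions $\mu\mapsto\exp(-\int f\,d\mu)$, $f\ge0$. Lemma~\ref{lem:SW} extends it to $C_b(\mathbf M)$.

For (iii), Remark~\ref{rem:free} gives the equation of Step~2 for label-free lines, with the constraint $a=a'$ in \eqref{eq:HN}. The lower bounds on $H^N$ in Steps~2 and~3 used only pairs with $a=a'$, and the upper bounds hold for all pairs. The proof therefore applies unchanged and yields the same function $h$, hence the same limits.\qed

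\begin{thebibliography}{99}\small

\bibitem[Abreu et al.(1990)]{APS90}
Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58.

\bibitem[Aldous(1981)]{Al81}
Aldous, D. (1981). \emph{Weak convergence and the general theory of processes}. Unpublished monograph.

\bibitem[Barles and Souganidis(1991)]{BS91}
Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4.

\bibitem[Baxter and Chacon(1977)]{BC77}
Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40.

\bibitem[Chauvin(1991)]{Ch91}
Chauvin, B. (1991). Product martingales and stopping lines for branching Brownian motion. \emph{Ann. Probab.} 19.

\bibitem[Claisse(2018)]{Cl18}
Claisse, J. (2018). Optimal control of branching diffusion processes: a finite horizon problem. \emph{Ann. Appl. Probab.} 28.

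\bibitem[Crandall et al.(1992)]{CIL92}
Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27.

\bibitem[El Karoui et al.(1997)]{EK97}
El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S. and Quenez, M.-C. (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.} 25.

\bibitem[Etessami and Martinov(2020)]{EM20}
Etessami, K. and Martinov, E. (2020). Qualitative multi-objective reachability for ordered branching MDPs. In \emph{Reachability Problems}. Springer.

\bibitem[Fliess(1974)]{Fl74}
Fliess, M. (1974). Matrices de Hankel. \emph{J. Math. Pures Appl.} 53.

\bibitem[Ikeda et al.(1968)]{INW68}
Ikeda, N., Nagasawa, M. and Watanabe, S. (1968). Branching Markov processes I. \emph{J. Math. Kyoto Univ.} 8.

\bibitem[\.I\c{s}eri and Zhang(2023)]{IZ23}
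\.I\c{s}eri, M. and Zhang, J. (2023). Set valued Hamilton--Jacobi--Bellman equations. arXiv preprint.

\bibitem[Jacod and M\'emin(1981)]{JM81}
Jacod, J. and M\'emin, J. (1981). Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. In \emph{S\'eminaire de Probabilit\'es XV}. Springer.

\bibitem[Kallenberg(2002)]{Ka02}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem[Karnam et al.(2017)]{KMZ17}
Karnam, C., Ma, J. and Zhang, J. (2017). Dynamic approaches for some time-inconsistent optimization problems. \emph{Ann. Appl. Probab.} 27.

\bibitem[Kharroubi and Ocello(2024)]{KO24}
Kharroubi, I. and Ocello, A. (2024). Optimal stopping of branching diffusion processes. arXiv:2401.12811.

\bibitem[Kunita(1990)]{Ku90}
Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.

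\bibitem[Kyprianou and Pardo(2012)]{KP12}
Kyprianou, A. E. and Pardo, J. C. (2012). An optimal stopping problem for fragmentation processes. \emph{Stochastic Process. Appl.} 122.

\bibitem[Nayyar et al.(2013)]{NMT13}
Nayyar, A., Mahajan, A. and Teneketzis, D. (2013). Decentralized stochastic control with partial history sharing: a common information approach. \emph{IEEE Trans. Automat. Control} 58.

\bibitem[Nisio(1985)]{Ni85}
Nisio, M. (1985). Stochastic control related to branching diffusion processes. \emph{J. Math. Kyoto Univ.} 25.

\bibitem[Ocello(2023a)]{Oc23a}
Ocello, A. (2023a). Relaxed formulation for controlled branching diffusions, existence of an optimal control and HJB equation. arXiv preprint.

\bibitem[Ocello(2023b)]{Oc23b}
Ocello, A. (2023b). Controlled superprocesses and HJB equation in the space of finite measures. arXiv preprint.

\bibitem[Rost(1971)]{Ro71}
Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14.

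\bibitem[Skorokhod(1964)]{Sk64}
Skorokhod, A. V. (1964). Branching diffusion processes. \emph{Theory Probab. Appl.} 9.

\bibitem[Tsirelson(1975)]{Ts75}
Tsirelson, B. S. (1975). An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20.

\bibitem[Witsenhausen(1988)]{Wi88}
Witsenhausen, H. S. (1988). Equivalent stochastic control problems. \emph{Math. Control Signals Systems} 1.

\bibitem[Y\"uksel(2020)]{Yu20}
Y\"uksel, S. (2020). A universal dynamic program and refined existence results for decentralized stochastic control. \emph{SIAM J. Control Optim.} 58.

\end{thebibliography}
\end{document}
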